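# Partially finite convex programming: A converse to the existence theorem for quasi relative interiors

Claude

*Autonomous unpublished manuscript*

Borwein and Lewis proved that a nonempty CS-closed subset of a separable Fréchet space has nonempty quasi relative interior. The same then holds for each of its nonempty intersections with a closed convex set. We ask which convex subsets of such a space have this hereditary property, and find a single obstruction, the finitely supported part of the Hilbert cube. Our main result concerns convexly analytic sets, which include everything generated from closed convex sets by increasing countable unions, countable intersections and continuous linear maps. Such a set has the hereditary property exactly when it is CS-closed for strictly positive, sufficiently rapidly decreasing weights. In this class the property therefore survives countable intersections and finite sums. The characterization fails for general σ-compact convex sets. We apply it to feasible regions defined by possibly discontinuous linear constraints.

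*AMS Subject Classifications:* Primary 52A07, 90C25; Secondary 46A55, 03E15.

*Key words:* Quasi relative interior, CS-closed set, constraint qualification, analytic set, Hurewicz theorem.

## 1. Introduction

Borwein and Lewis (1992) showed that, for a convex program with finitely many linear constraints, the Slater point may be replaced by a feasible point in the quasi relative interior of the underlying set. This qualification can be met only if the quasi relative interior is nonempty. Their Theorem 2.19 guarantees this for nonempty CS-closed subsets of a separable Fréchet space: one takes a dense sequence in the set and sums it with small positive weights.

Suppose now that a convex set $C$ is used in a family of problems

$$\text{(P)}\qquad \begin{array}{ll}\inf & f(x)\\ \text{subject to} & Ax\in b+P,\\ & x\in C\cap D,\end{array}$$

where $A$ maps into $\mathbb R^m$, $P$ is a polyhedral cone, and the closed convex side constraint $D$ varies. What we need is that every nonempty section $C\cap D$ have nonempty quasi relative interior. We then call $C$ *hereditarily qualified*. CS-closed sets have this property, since their sections are CS-closed. Our question is how much CS-closedness is necessary.

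We give two answers, both in separable Fréchet spaces. The first is elementary and applies to every convex set: $C$ is hereditarily qualified unless it meets some affine copy of the Hilbert cube in exactly the finitely supported points (Theorem 2.2).

The second is a converse to the Borwein–Lewis theorem (Theorem 4.4). If $C$ is convexly analytic and hereditarily qualified, then for each sequence in $C$, *all* strictly positive weights that decrease fast enough give sums in $C$. Thus the mere existence of quasi relative interior points in all sections forces the standard construction to succeed. One consequence is that the hereditary property can be checked separately for each of countably many convexly analytic constraints. Examples show that strict positivity cannot be dropped, and that "convexly analytic" cannot be replaced by "convex and σ-compact".

The earlier existence results known to us give sufficient conditions. For closed sets the series construction appears in Michael (1956); see also Rolewicz (1978). Theorem 2.19 and Proposition 2.21 of Borwein and Lewis (1992) together cover linear images of separable CS-closed sets; compare the lower CS-closed sets of Amara and Ciligot-Travain (1999). Díaz Millán and Roshchina (2023) obtain from CS-closedness a point that generates a dense face. We reach that conclusion for a strictly larger class (Corollary 4.6 and Example 5.2). For closed sets in nonseparable Banach spaces, the obstructions are the uncountable semi-biorthogonal systems of Borwein and Vanderwerff (1996), and we use a countable version of these.

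Theorem 2.2 has the form of the theorem of Hurewicz (1928), and one of its conditions resembles the subseries property studied by Burzyk, Kliś and Lipecki (1984). The passage from one good series to all rapid ones is in the spirit of Solecki's (1999) work on analytic P-ideals. Our proof uses a separation theorem of Kechris, Louveau and Woodin (1987).

Section 2 treats arbitrary convex sets, and Section 3 introduces convexly analytic sets. The converse theorem is proved in Section 4. Section 5 contains the examples, and in Section 6 we return to partially finite programs.

## 2. Quasi relative interiors of sections

Throughout, $X$ is a real separable Fréchet space, with topology given by seminorms $p_1\le p_2\le\cdots$. For convex $C\subset X$, a point $x\in C$ lies in $\operatorname{qri}C$ if the closed cone generated by $C-x$ is a subspace. Equivalently, each $\phi\in X^*$ that attains its minimum over $C$ at $x$ is constant on $C$ (Borwein and Lewis, 1992, Proposition 2.16).

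A sequence of reals is *positive* if all its terms are strictly positive. Given countably many positive sequences, there is a positive sequence that lies eventually below each of them. By *weights* we mean numbers $\lambda_0,\lambda_1,\ldots\ge0$ with sum 1. For each sequence $(x_n)$ in $X$ there is a positive sequence $\varepsilon$ such that $\sum\lambda_nx_n$ converges whenever $\lambda_n=O(\varepsilon_n)$.

A set is *CS-closed* if it contains the sum of every convergent series $\sum\lambda_nx_n$ formed from its points with such weights. Closed convex sets and finite-dimensional convex sets are CS-closed (see Borwein and Lewis, 1992, Section 2).

We write $e_n$ for the unit vectors of $\ell_1$, and put

$$Q=\{t\in\ell_1\mid 0\le t_n\le2^{-n},\ n=1,2,\ldots\},\qquad Q_0=\{t\in Q\mid t\text{ has finite support}\}.$$

The set $Q$ is compact, and its norm topology is that of coordinatewise convergence.

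**Definition 2.1.** A convex set $C\subset X$ is *hereditarily qualified* if $\operatorname{qri}(C\cap D)\ne\emptyset$ for every closed convex $D$ that meets $C$.

**Theorem 2.2.** *For convex $C\subset X$ the following are equivalent.*

(i) *$C$ is hereditarily qualified.*

(ii) *No continuous affine injection $T:Q\to X$ satisfies $T^{-1}(C)=Q_0$.*

(iii) *For each sequence $(x_n)_0^\infty$ in $C$ and each positive $\varepsilon$ there are weights, infinitely many of them nonzero, with $\lambda_n\le\varepsilon_n$ for $n\ge1$ and $\sum\lambda_nx_n\in C$.*

(iv) *The weights in* (iii) *can be chosen positive.*

**Proof.** (iii)⇒(iv). Apply (iii) to $y_0=x_0$ and $y_k=(x_1+\cdots+x_k)/k$, obtaining weights with

$$\mu_k\le 2^{-k-1}\min\{1,\varepsilon_1,\ldots,\varepsilon_k\}\Big/\Big(1+\max_{n\le k}p_k(x_n)\Big),\qquad k\ge1 .$$

The resulting double series converges absolutely in each seminorm. Rearranging it gives weights $\lambda_0=\mu_0>0$ and $\lambda_n=\sum_{k\ge n}\mu_k/k\in\,]0,\varepsilon_n]$.

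(iv)⇒(i). This is the argument of Borwein and Lewis. Apply (iv) to a dense sequence in $C\cap D$. The sum $x$ lies in $C\cap D$. A functional minimized over $C\cap D$ at $x$ takes the same value at every $x_n$, and hence is constant on $C\cap D$.

(iii)⇒(ii). If such a $T$ exists, (iii) fails for $x_0=T0$ and $x_n=T(2^{-n}e_n)$.

It remains to show that if (iii) fails for some $(x_n)$ and $\varepsilon$, then (i) and (ii) both fail. The vectors $x_n-x_0$ span an infinite-dimensional space, since finite-dimensional convex sets are CS-closed. Passing to a subsequence, we may suppose them linearly independent.

We select a further subsequence $y_k=x_{n_k}-x_0$ and functionals $\phi_k\in X^*$ with

$$\phi_k(y_j)=0\ \ (j<k),\qquad \phi_k(y_k)>0,\qquad \phi_k(y_j)\ge0\ \ (j>k). \tag{2.1}$$

At stage $k$ infinitely many vectors remain available. Take one of them, $v$, and a functional $\phi$ vanishing at $y_1,\ldots,y_{k-1}$ with $\phi(v)=1$. If $\phi\ge0$ at infinitely many available vectors, put $\phi_k=\phi$ and $y_k=v$. Otherwise put $\phi_k=-\phi$, and let $y_k$ be an available vector at which $\phi<0$. In either case retain only the later available vectors at which $\phi_k\ge0$.

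Let $\|\cdot\|$ be an F-norm defining the topology of $X$. Choose inductively $0<\theta_k\le\min\{1,\varepsilon_{n_k}\}$ with $\|\theta_ky_k\|<2^{-k}\min\{1,\rho_1,\ldots,\rho_{k-1}\}$, where

$$\rho_k=\min\Big\{\Big\|\sum_{j\le k}a_j\theta_jy_j\Big\|\ \Big|\ 1/k\le\max_j|a_j|\le1\Big\}>0 .$$

Then $Tt=x_0+\sum t_k\theta_ky_k$ is continuous and affine on $Q$. If $t\ne t'$, then for large $k$ the first $k$ terms of $Tt-Tt'$ have a sum of F-norm at least $\rho_k$, while the remainder has F-norm less than $\rho_k$. So $T$ is injective.

Convexity and the failure of (iii) give $T^{-1}(C)=Q_0$, so (ii) fails. Moreover $C\cap T(Q)=T(Q_0)$. If $t_j=0$ for all $j\ge k$, then by (2.1) the point $Tt$ minimizes $\phi_k$ over $T(Q_0)$, where $\phi_k$ is not constant. This section therefore has empty quasi relative interior, so (i) fails. □

Condition (iv) provides one good choice of weights, over which we have little control. The next definition asks for much more.

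**Definition 2.3.** A convex set $C$ is *rapidly CS-closed* if for each sequence $(x_n)$ in $C$ there is a positive $\varepsilon$ such that $\sum\lambda_nx_n$ converges to a point of $C$ whenever the weights are positive and $\lambda_n\le\varepsilon_n$ for all large $n$.

**Proposition 2.4.** (a) *CS-closed sets are rapidly CS-closed, and rapidly CS-closed sets are hereditarily qualified.*

(b) *Rapid CS-closedness is preserved by countable intersections, countable products, finite sums, and images and inverse images under continuous affine maps between Fréchet spaces.*

(c) *The intersection of a rapidly CS-closed set and a hereditarily qualified set is hereditarily qualified.*

**Proof.** Parts (a) and (c) follow from the definitions and Theorem 2.2(iv). For intersections and products, take $\varepsilon$ eventually below the countably many sequences supplied by the definition. For images, lift the given sequence. For inverse images, map it forward, and decrease $\varepsilon$ to ensure convergence in the domain. A sum is an image of a product. □

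## 3. Convexly analytic sets

We order $\mathbb N^{\mathbb N}$ coordinatewise.

**Definition 3.1.** A set $C\subset X$ is *convexly analytic* if $C=\bigcup\{K_\alpha\mid\alpha\in\mathbb N^{\mathbb N}\}$, where the $K_\alpha$ are closed convex sets with $K_\alpha\subset K_\beta$ whenever $\alpha\le\beta$.

The union is directed, so $C$ is convex. We borrow the name from Preiss (2026), whose definition, in terms of upper semicontinuous compact-valued maps, implies this one in our setting. Such families are convex versions of the *resolutions* of descriptive topology (Kąkol, Kubiś and López-Pellicer, 2011). The next two results use standard arguments from that subject.

**Proposition 3.2.** *In separable Fréchet spaces, closed convex sets are convexly analytic. The class is stable under countable intersections, countable products, convex hulls of countable unions, and images and inverse images under continuous affine maps.*

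**Proof.** Closed sets and inverse images are immediate. For intersections and products, split $\alpha$ into countably many subsequences.

For the other operations, let $(d_n)$ be dense in $X$, and put

$$H_\alpha=\bigcap_k\operatorname{cl}\big(\operatorname{conv}\{d_1,\ldots,d_{\alpha_k}\}+\{x\mid p_k(x)\le1/k\}\big).$$

These sets are compact and convex, increase with $\alpha$, and cover $X$. Replacing $K_\alpha$ by $K_\alpha\cap H_\alpha$, we may take the sets in Definition 3.1 to be compact. This settles images. For the convex hull of a union of sets $\bigcup_\alpha K^i_\alpha$, use $\operatorname{conv}(K^1_\alpha\cup\cdots\cup K_\alpha^{\alpha_1})$. □

In particular, the class contains the domains of closed convex functions, and is stable under finite sums and increasing countable unions. It therefore contains the convexly generated Borel sets studied by Preiss (1973) and Holický (1974).

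For a finite sequence $s$ of integers, we denote by $(s,m)$ its extension by $m$.

**Lemma 3.3.** *If $C$ is convexly analytic, there are convex sets $C_s$ such that $C_\emptyset=C$, each $C_s$ is the increasing union of the sets $C_{(s,m)}$, and*

$$\bigcap_k\operatorname{cl}C_{(\alpha_1,\ldots,\alpha_k)}\subset C\quad\text{for all }\alpha\in\mathbb N^{\mathbb N}. \tag{3.1}$$

*In particular $C$ is analytic.*

**Proof.** For $s$ of length $k$, let $C_s$ be the union of those $K_\beta$ with $\beta_i\le s_i$ for $i\le k$. A point $x$ in the left side of (3.1) is a limit of points $x_k\in K_{\beta^k}$, where $\beta^k_i\le\alpha_i$ for $i\le k$. The coordinatewise supremum $\beta$ of the $\beta^k$ is finite, and $x\in K_\beta$. This proves (3.1), and the other properties of the $C_s$ are clear. Thus $C$ results from applying the Suslin operation to the closed sets $\operatorname{cl}C_s$. □

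## 4. The converse theorem

We work first with sets of coefficients in $Q$. The plan is to show that a hereditarily qualified set is large in a countably additive sense, and that large sets allow one coordinate to be raised while almost all others stay small. This lets us steer a branch in Lemma 3.3 towards any sufficiently small positive sequence.

**Definition 4.1.** A set $E\subset Q$ *has spikes* if there are $k\ge0$ and numbers $\eta_n>0$ $(n>k)$ with the following property: for each $n>k$ and each positive $\varepsilon$, some $g\in E$ satisfies

$$g_n\ge\eta_n,\qquad g_j\le\varepsilon_j\quad\text{for all }j>k,\ j\ne n .$$

A set is *large* if it cannot be covered by countably many sets without spikes.

Large sets have spikes, and supersets of large sets are large. If a countable union is large, then so is one of its members.

We need the following theorem of Kechris, Louveau and Woodin (1987); see Kechris (1995, 21.22). *Let $S$ and $S'$ be disjoint subsets of a Polish space, with $S$ analytic. If no $F_\sigma$ set contains $S$ and misses $S'$, then there is a Cantor set $Z\subset S\cup S'$ such that $Z\cap S'$ is countable and dense in $Z$.*

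**Lemma 4.2.** *Suppose $G$ is analytic, convex and hereditarily qualified, with $Q_0\subset G\subset Q$. Then $G$ is large.*

**Proof.** Suppose $G\subset\bigcup_iE_i$, where no $E_i$ has spikes. Let $i(1),i(2),\ldots$ take each value in $\mathbb N$ infinitely often. Negating Definition 4.1, we can choose $0=n_0<n_1<\cdots$ and positive sequences $\varepsilon^{k,l}$ such that

$$g\in E_{i(k)}\ \text{ and }\ g_j\le\varepsilon_j^{k,l}\ \ (j>n_{k-1},\ j\ne n_k)\quad\Longrightarrow\quad g_{n_k}<1/l. \tag{4.1}$$

Choose a positive $\delta\in Q$ eventually below each $\varepsilon^{k,l}$. Put

$$R=\{g\mid 0\le g\le\delta,\ \operatorname{supp}g\subset\{n_1,n_2,\ldots\}\},\qquad M_i=\{n_k\mid i(k)=i\},\qquad F_i=\operatorname{cl}(E_i\cap R).$$

We claim that

$$F_i\text{ contains no point of }Q_0\text{ whose last nonzero coordinate has index in }M_i. \tag{4.2}$$

Suppose $u$ is such a point, with last nonzero coordinate $u_{n_k}>1/l$. Every $g\in R$ vanishes strictly between $n_{k-1}$ and $n_k$, and satisfies $g_j\le\delta_j\le\varepsilon^{k,l}_j$ for large $j$. If $g$ is near $u$, the finitely many remaining inequalities in the hypothesis of (4.1) hold as well, while $g_{n_k}>1/l$. Hence $g\notin E_i$, which proves (4.2).

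Let $S_i$ be the analytic set of points of $G\cap R$ whose support is an infinite subset of $M_i$. No $F_\sigma$ subset of $Q$ contains $S_i$ and misses $Q_0$. To see this, let $L_1,L_2,\ldots$ be nonempty compact subsets of $Q\setminus Q_0$. Then

$$c_k=\min_{g\in L_k}\sum_{j>k}g_j>0 .$$

Choose a positive $\gamma\le\delta$ with $\sum_{j>k}\gamma_j<c_k$ for all $k$. Theorem 2.2(iv), applied to $0$ and the points $\gamma_je_j$ $(j\in M_i)$, gives $g\in S_i$ with $g\le\gamma$. This $g$ lies in no $L_k$.

The quoted theorem now provides Cantor sets $Z_i\subset S_i\cup Q_0\subset G$ in which $Z_i\cap Q_0$ is countable and dense. The complementary set $Z_i\cap S_i$ is also dense in $Z_i$. Consequently $Z_i\subset R$, and all points of $Z_i$ are supported in $M_i$. Furthermore, each nonempty open subset of $Z_i$ contains finitely supported points whose last nonzero coordinate has arbitrarily large index.

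Consider the compact metrizable space $\Omega=\prod_j([0,1]\times Z_j)$, and the continuous map

$$\Phi:Q\times\Omega\to R,\qquad \Phi(\lambda,\omega)=\sum_j\lambda_j\theta_jz^j,\quad\text{where }\omega=(\theta_j,z^j)_{j=1}^\infty .$$

By compactness of $Q$, each of the sets

$$O_{i,l}=\{\omega\mid\Phi(\lambda,\omega)\notin F_i\text{ for all }\lambda\in Q\text{ with }\lambda_i\ge1/l\}$$

is open. To prove that it is dense, take a nonempty basic open set restricting only the coordinates $j\le J$, where $J\ge i$. Choose $\omega$ in it as follows.

- For $j>J$, take $\theta_j=0$.
- For $j\le J$ with $j\ne i$, take $z^j\in Q_0$.
- Take $\theta_i>0$, and take $z^i\in Q_0$ with its last nonzero coordinate beyond the supports of the points just chosen.

Then $\omega\in O_{i,l}$ by (4.2).

By Baire's theorem, some $\omega$ lies in every $O_{i,l}$. The corresponding points $\theta_jz^j$ belong to $G$. Applying Theorem 2.2(iv) to $0$ and these points, we obtain a positive $\lambda\in Q$ with $\Phi(\lambda,\omega)\in G\cap R$. This point lies in no $F_i$, and hence in no $E_i$, which is a contradiction. □

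**Lemma 4.3.** *Suppose $G$ is convexly analytic and large, with $Q_0\subset G\subset Q$. Then there is a positive $\delta$ such that $G$ contains every positive $t\le\delta$.*

**Proof.** Let $G_s$ be the sets given by Lemma 3.3. For each $s$ with $G_s$ large, fix $k_s$ and $\eta^s$ as in Definition 4.1. There are only countably many $s$, so we can choose a positive $\delta$ with $2\delta\in Q$ and

$$\sum_{n>k_s}\delta_n/\eta_n^s<\infty\quad\text{whenever }G_s\text{ is large}. \tag{4.3}$$

Fix a positive $t\le\delta$. Say that $E\subset Q$ *surrounds* $t$, with margin $r\in\,]0,1[$, if for each finite $I\subset\mathbb N$ there is $g^I\in E$ with

$$g_j^I\ge(1+r)t_j\quad(j\in I),\qquad g_j^I\le(1-r)t_j\quad(j\notin I).$$

The points $2\sum_{j\in I}t_je_j$ show that $G$ surrounds $t$.

If a convex set $E$ surrounds $t$, then $t\in\operatorname{cl}E$. Otherwise, separation in $\mathbb R^{\mathbb N}$ gives a finitely supported $a$ with $\sum a_jg_j<\sum a_jt_j$ for all $g\in E$. This inequality fails for $g^I$ with $I=\{j\mid a_j>0\}$.

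By (3.1), it now suffices to prove the following: *if $G_s$ is large and surrounds $t$, then the same is true of some $G_{(s,m)}$.*

Let $r$ and the points $g^I\in G_s$ be as above. Choose $m_0$ such that $s'=(s,m_0)$ has $G_{s'}$ large, and write $k_0=k_{s'}$ and $\eta=\eta^{s'}$. Choose $L\ge1$ with $2^{-j}\le Lt_j$ for $j\le k_0$. Applying Definition 4.1 with $\varepsilon=t$, we find for each $n>k_0$ a point $h^n\in G_{s'}$ with

$$h_n^n\ge\eta_n,\qquad h_j^n\le Lt_j\quad\text{for all }j\ne n .$$

Put $c_n=2t_n/\eta_n$. By (4.3) there is $k\ge k_0$ with $\sum_{n>k}c_n\le r/(4L)$. Take $m\ge m_0$ so large that $G_{(s,m)}$ contains the finitely many points $g^J$ with $J\subset\{1,\ldots,k\}$. This set is large, since it contains $G_{s'}$.

Given a finite set $I$, put $J=I\cap\{1,\ldots,k\}$ and $c=\sum_{n\in I\setminus J}c_n$. By convexity,

$$g=(1-c)g^J+\sum_{n\in I\setminus J}c_nh^n\in G_{(s,m)} .$$

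Its coordinates satisfy

$$\begin{aligned}
g_j&\ge(1-r/4)(1+r)t_j\ge(1+r/2)t_j &&(j\in J),\\
g_j&\ge c_j\eta_j=2t_j &&(j\in I\setminus J),\\
g_j&\le(1-r)t_j+cLt_j\le(1-r/2)t_j &&(j\notin I).
\end{aligned}$$

Thus $G_{(s,m)}$ surrounds $t$, with margin $r/2$. □

We can now prove the main result.

**Theorem 4.4.** *For a convexly analytic subset $C$ of a separable Fréchet space $X$, the following are equivalent.*

(i) *$C$ is hereditarily qualified.*

(ii) *No continuous affine injection $T:Q\to X$ satisfies $T^{-1}(C)=Q_0$.*

(iii) *$C$ is rapidly CS-closed.*

**Proof.** By Theorem 2.2 and Proposition 2.4, only (i)⇒(iii) remains. Let $(x_n)_0^\infty$ lie in $C$. Choose $0<\theta_n\le1$ with $\theta_n(x_n-x_0)\to0$, and define a continuous affine map

$$T:\ell_1\to X,\qquad Tt=x_0+\sum_{n\ge1}t_n\theta_n(x_n-x_0).$$

The set $G=Q\cap T^{-1}(C)$ is convexly analytic and contains $Q_0$. It inherits condition (iv) of Theorem 2.2 from $C$. By Lemmas 4.2 and 4.3, after absorbing the factors $\theta_n$, there is a positive $\delta$ such that

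$$x_0+\sum_{n\ge1}\mu_n(x_n-x_0)\in C\quad\text{whenever }0<\mu_n\le\delta_n\text{ for all }n\ge 1. \tag{4.4}$$

Put $\varepsilon_n=\delta_n/n$, and let $\lambda$ be positive weights lying eventually below $\varepsilon$. Choose $N$ with $\lambda_n\le\lambda_0\delta_n$ for $n>N$. Set $\mu_n=\lambda_n/\lambda_0$ for $n>N$, and $\mu_n=\min\{\delta_n,\lambda_n\}$ for $1\le n\le N$. If $y$ is the corresponding point in (4.4), then

$$\sum_{n\ge0}\lambda_nx_n=x_0+\lambda_0(y-x_0)+\sum_{n=1}^N(\lambda_n-\lambda_0\mu_n)(x_n-x_0).$$

The right side is a convex combination of $y,x_0,\ldots,x_N$, so it lies in $C$. □

**Corollary 4.5.** *Suppose $C_1,C_2,\ldots\subset X$ are convexly analytic and hereditarily qualified. Then their intersection, their product and their finite sums are hereditarily qualified. So is $C_0\cap\bigcap_{i\ge1}C_i$, for every hereditarily qualified $C_0$.*

**Proof.** Theorem 4.4 and Proposition 2.4. □

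Recall that the face of $C$ generated by $x$ consists of those $y\in C$ for which $x+\rho(x-y)\in C$ for some $\rho>0$. A point generating a dense face lies in $\operatorname{qri}C$. For closed cones, generating a dense face is condition (i) of Borwein and Lewis (1992, Theorem 3.9).

**Corollary 4.6.** *Each nonempty rapidly CS-closed subset of $X$ has a point that generates a dense face. Hence a convexly analytic set is hereditarily qualified if and only if each of its nonempty sections by closed convex sets has such a point.*

**Proof.** Take a dense sequence $(x_n)$ in the set, and let $\varepsilon$ be given by Definition 2.3. Put $x=\sum\lambda_nx_n$, with positive weights eventually below $\varepsilon/2$. For fixed $n$ and small $\rho>0$, the weights representing $x+\rho(x-x_n)$ are positive and eventually below $\varepsilon$. So every $x_n$ lies in the face generated by $x$. The second assertion follows from Theorem 4.4 and Proposition 2.4. □

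**Note.** The Borwein–Lewis theorem also covers $X=Y^*$ with the weak* topology, where $Y$ is a separable normed space. Theorems 2.2 and 4.4 hold there too, with Definition 2.1 read in the weak* topology and all other conditions in the norm topology. In the proof of Theorem 2.2 one takes a weak* dense sequence (Borwein and Lewis, 1992, Lemma 2.17) and chooses $\phi_k\in Y$. The proof of Theorem 4.4 is unchanged.

## 5. Examples

We begin with vector lattices, where the hereditary property is easy to recognize.

**Example 5.1.** *Let $I$ be an ideal in a separable Banach lattice. Its positive cone $I_+$ is hereditarily qualified if and only if each sequence in $I_+$ lies in the principal ideal generated by some $e\in I_+$.*

**Proof.** If $I_+$ is hereditarily qualified, Theorem 2.2(iv) gives $e=\sum\lambda_nx_n\in I_+$, and then $x_n\le e/\lambda_n$. Conversely, if $0\le x_n\le c_ne$ and $\sum\lambda_nc_n<\infty$, then $\sum\lambda_nx_n\in I_+$. □

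For instance, let $I=\bigcup_{p>1}L^p[0,1]\subset L^1[0,1]$. The constant function 1 lies in $\operatorname{qri}I_+$. However, the functions $s\mapsto s^{-1+1/n}$ lie in no principal ideal of $I$, so some nonempty closed section of $I_+$ has empty quasi relative interior.

The next example shows that zero weights cannot be admitted in Definition 2.3 if Theorem 4.4 is to hold. For $t\in Q\setminus Q_0$, let $n^+(t)$ be the least $j>n$ with $t_j>0$.

**Example 5.2.** *The set*

$$C=Q_0\cup\Big\{t\in Q\setminus Q_0\ \Big|\ \sup_nt_n\,n^+(t)<\infty\Big\}$$

*is convexly analytic and rapidly CS-closed. It is not a continuous affine image of a CS-closed subset of any Fréchet space.*

**Proof.** Let $t=\sum\lambda_kt^k$ be a finite or infinite combination of points $t^k\in C$, with positive weights. Its support is the union of their supports, whatever the weights. If this union is finite, then $t\in Q_0$. Otherwise the numbers $c_k=\sup_nt^k_n\,n^+(t)$ are finite and independent of the weights, and $t\in C$ whenever $\sum\lambda_kc_k<\infty$. So $C$ is convex and rapidly CS-closed.

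The set $C\setminus Q_0$ is the intersection of

$$\bigcap_n\bigcup_l\Big\{t\in Q\ \Big|\ \sum_{j>n}t_j\ge\frac1l\Big\}\quad\text{and}\quad\bigcup_m\bigcap_{n\le j}\bigcup_l\Big\{t\in Q\ \Big|\ t_n\le\frac m{j+1}+l\sum_{i=n+1}^jt_i\Big\}.$$

All the unions are increasing. By Proposition 3.2, both $C\setminus Q_0$ and $Q_0$ are convexly analytic, and hence so is $C$.

Finally, suppose $C$ were an image of a CS-closed set. Lifting the points $0$ and $2^{-n}e_n$, we would find a positive $\delta$ such that $C$ contains every $t$ with $0\le t\le\delta$. But $\sum_i\delta_{n_i}e_{n_i}\notin C$ if the indices increase so fast that $\delta_{n_i}n_{i+1}\to\infty$. □

Lemma 4.2 required only analyticity, whereas Lemma 4.3 used the convexity of the sets $G_s$. This second requirement cannot be removed. Write $\tau_n(t)=\sum_{j>n}t_j$ and $B_c(t)=\{n\mid t_n^2>c\,\tau_n(t)\}$.

**Example 5.3.** *The set*

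$$C=\Big\{t\in Q\ \Big|\ \sum_{n\in B_c(t)}1/n<\infty\text{ for some }c>0\Big\}$$

*is convex, σ-compact and hereditarily qualified, but is not rapidly CS-closed.*

**Proof.** Each inequality $t_n^2\le c\,\tau_n(t)$ defines a closed convex set, so $C$ is convex. It is the union over $c\in\mathbb N$ of the compact sets on which $\sum_{n\in B_c(t)}1/n\le c$.

Clearly $Q_0\subset C$. Below any positive sequence there is a positive $t\in Q$ with $\tau_n(t)<t_n^2/n$ for all $n$, and such a $t$ is not in $C$. Hence $C$ is not rapidly CS-closed.

We verify Theorem 2.2(iii) for a sequence $(t^k)_0^\infty$ in $C$. All weights below are chosen with $\lambda_k\le2^{-k-1}$ for $k\ge1$, and below the prescribed bounds. Write $t=\sum\lambda_kt^k$.

Suppose first that every $t^k$ has finite support. If the supports are uniformly bounded, then $t\in Q_0$. Otherwise choose $m_0$ bounding the support of $t^0$. Pass to a subsequence, keeping $t^0$, in which the last nonzero coordinate of $t^k$ has index $m_k>\max\{m_{k-1},2^k\}$ for $k\ge1$. Take positive weights with $\lambda_{k+1}\le\lambda_k/2$ and $4\lambda_k\le t^k_{m_k}$ for $k\ge1$. If $m_{k-1}<n<m_k$, then

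$$t_n^2\le4\lambda_k^2\le\lambda_kt^k_{m_k}\le\tau_n(t).$$

Since $\sum_{k\ge1}1/m_k<\infty$, we have $t\in C$.

Now suppose that some $t^m$ has infinite support. Fix positive $\lambda_1,\ldots,\lambda_m$. Since $\lambda_0\ge\frac12$, there is a positive nonincreasing sequence $\beta$ such that $\tau_n(t)\ge\beta_n$, whatever the later weights.

Choose $c_k>0$ such that $B^k=B_{c_k}(t^k)$ has finite reciprocal sum. Put $N_k=0$ for $k\le m$. For $k>m$ choose $N_k\ge1$, and then $\lambda_k>0$, so that

$$\sum_{n\in B^k,\ n>N_k}\frac1n\le2^{-k},\qquad\lambda_kc_k\le2^{-k},\qquad\lambda_k\le2^{-k}\sqrt{\beta_{N_k}} .$$

Then $c=\sum\lambda_kc_k$ is finite, and $B=\bigcup_k\{n\in B^k\mid n>N_k\}$ has finite reciprocal sum.

For $n\notin B$ write $t_n=a+b$, where $a$ is the sum of the terms $\lambda_kt_n^k$ with $n\notin B^k$. The Cauchy–Schwarz inequality gives $a^2\le c\,\tau_n(t)$. The remaining indices satisfy $N_k\ge n$, so $b^2\le\beta_n\le\tau_n(t)$. Thus $B_{2(c+1)}(t)\subset B$, and $t\in C$. □

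Our last example shows that Corollary 4.5 fails for arbitrary convex sets. We write $\mathfrak c$ for the cardinality of the continuum, and $c_{00}$ for the finitely supported sequences.

**Example 5.4.** *There are hereditarily qualified subspaces $Y_1,Y_2$ of $\ell_1$ with $Y_1\cap Y_2=c_{00}$. Their intersection is not hereditarily qualified.*

**Proof.** Consider all pairs $((v_n),\varepsilon)$ in which the $v_n\in\ell_1$ span an infinite-dimensional space, $\varepsilon$ is positive, $\sum\varepsilon_n<1$, and $\sum\varepsilon_n\|v_n\|_1<\infty$. There are $\mathfrak c$ such pairs.

For each pair, the set $\{\sum t_nv_n\mid0<t_n\le\varepsilon_n\}$ spans the range of a bounded operator of infinite rank on $\ell_\infty$. This range is linearly isomorphic to an infinite-dimensional Banach space, so it has dimension at least $\mathfrak c$. By transfinite induction we can choose two points from each of these sets, so that all chosen points are linearly independent modulo $c_{00}$.

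Let $Y_1$ be spanned by $c_{00}$ and the first choices, and $Y_2$ by $c_{00}$ and the second choices. Taking $v_n=x_n-x_0$ shows that each $Y_i$ satisfies Theorem 2.2(iv), the case of a finite-dimensional span being trivial. Finally, $c_{00}\cap Q=Q_0$. □

We do not know whether two hereditarily qualified Borel sets can have an intersection that is not hereditarily qualified.

## 6. Partially finite programs

Rapid CS-closedness is strong enough to accommodate finitely many linear constraints with no continuity assumption. It even allows a system of equations of any rank below $\mathfrak c$.

**Theorem 6.1.** *Let $C\subset X$ be rapidly CS-closed, and let $D\subset\mathbb R^m$ be convex. Let $A:X\to\mathbb R^m$ and $B:X\to W$ be linear, not necessarily continuous, where $\dim W<\mathfrak c$. Then for each $w\in W$ the set*

$$S=\{x\in C\mid Ax\in D,\ Bx=w\}$$

*is hereditarily qualified. In particular, $\operatorname{qri}S\ne\emptyset$ whenever $S\ne\emptyset$.*

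**Proof.** Let $(x_n)$ lie in $S$, put $v_n=x_n-x_0$, and let $\varepsilon$ be positive. After decreasing $\varepsilon$, we may suppose that it is as in Definition 2.3, that $\sum\varepsilon_n<1$, and that the series below converge for all $a\in\ell_\infty$. The linear map

$$La=\Big(A\sum_na_n\varepsilon_nv_n-\sum_na_n\varepsilon_nAv_n,\ \ B\sum_na_n\varepsilon_nv_n\Big)$$

vanishes on $c_{00}$, and its range has dimension less than $\mathfrak c$. It therefore vanishes at some nontrivial finite linear combination $a$ of the sequences $(n^{-s})_{n\ge1}$, $s>0$.

Such a combination is eventually nonzero and of constant sign. After changing its sign if necessary, altering finitely many terms and scaling, we have $La=0$ and $0<a_n\le1$ for all $n$. The point $x=x_0+\sum a_n\varepsilon_nv_n$ lies in $C$ and satisfies $Bx=w$. Also

$$Ax=Ax_0+\sum_na_n\varepsilon_n(Ax_n-Ax_0)\in D,$$

because $D$ is CS-closed. Now apply Theorem 2.2. □

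The bound on $\dim W$ is exact. If $C=Q$ and $B$ is the quotient map onto $\ell_1/c_{00}$, a space of dimension $\mathfrak c$, then $C\cap B^{-1}(0)=Q_0$.

We finish by returning to the constraint qualification for (P).

**Corollary 6.2.** *For $i=1,2,\ldots$, let $T_i:X\to X_i$ be a continuous linear map into a separable Fréchet space, and let $C_i\subset X_i$ be convexly analytic and hereditarily qualified. Put $C=\bigcap_iT_i^{-1}(C_i)$. Then, for every closed convex $D\subset X$ and every continuous linear $A:X\to\mathbb R^m$,*

$$A(\operatorname{qri}(C\cap D))=\operatorname{ri}A(C\cap D).$$

*Consequently* (P) *has a feasible point in $\operatorname{qri}(C\cap D)$ exactly when $b+P$ meets $\operatorname{ri}A(C\cap D)$.*

**Proof.** By Theorem 4.4 and Proposition 2.4, $C$ is hereditarily qualified. If $C\cap D$ is empty, so are both sides. Otherwise apply Borwein and Lewis (1992, Proposition 2.10), which gives $A(\operatorname{qri}S)=\operatorname{ri}AS$ for every convex $S$ with $\operatorname{qri}S\ne\emptyset$. □
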